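# Privately Listing All Well-Supported Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high-dimensional dataset may lie on or near many low-dimensional subspaces at once. These subspaces may overlap, and each may account for a vanishing fraction of the points. Private subspace learners return one subspace. We ask for all of them.

We give $(\varepsilon,\delta)$-differentially private algorithms that list every $k$-dimensional subspace that the data still spans after any $\tilde O(k^{3/2}/\varepsilon)$ points are deleted, and that list nothing unsupported by the data. There is no assumption on the input. When the points lie exactly in the subspaces, this threshold is independent of the ambient dimension. When they only lie near the subspaces, the dependence is polylogarithmic. In both cases we prove a lower bound of $\Omega(k^{3/2}/\varepsilon)$.

## 1 Introduction

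Singhal and Steinke [SS21] showed that a $k$-dimensional subspace of $\mathbb R^d$ can be learned privately from a number of points that does not grow with $d$. Their exact algorithm is built on the *score*
$$u(X,S)=|X\cap S|-\max_{T\subsetneq S}|X\cap T|,$$
where $T$ ranges over subspaces and points are counted with multiplicity. This is the number of points that must be deleted before the data in $S$ stops spanning $S$. They assume that one subspace holds most of the data and has by far the highest score, and they select it.

Without that assumption, many subspaces can have a high score. Different subpopulations obey different linear relations, and one person can belong to many subpopulations. Finding a subspace, deleting its points and repeating does not solve this problem. For example, among the points $(1,i,j)$ with $1\le i,j\le\sqrt n$, every row and every column spans a plane of score $\sqrt n-1$, but deleting the rows leaves no trace of the columns. So we ask:

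> How high must the score be for a private algorithm to list *every* subspace that reaches it?

For $k=1$, a private histogram [BNS16] achieves the threshold $O(\log(1/\delta)/\varepsilon)$, because a nonzero point lies on only one line. For larger $k$, a point can support polynomially or even exponentially many subspaces. Nevertheless, the answer is $k^{3/2}/\varepsilon$ up to logarithmic factors, and it stays the same when every point is perturbed.

Throughout, $1\le k\le d$, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. The notation $\tilde O$ hides powers of $\log(nk/\varepsilon\delta\beta)$ and, in the approximate case, of $\log(1/\gamma)$, where $\gamma$ is the size of the perturbation.

### 1.1 Our Contributions: Privately Listing Subspaces – Exact Case

**Theorem 1.1 (Main Result – Exact Case).** There are a threshold $\tau=\tilde O(k^{3/2}/\varepsilon)$ and an algorithm that maps $X\in\mathbb R^{d\times n}$ to a finite list of subspaces, with the following properties.

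- The algorithm is $(\varepsilon,\delta)$-differentially private.
- For every $X$, with probability at least $1-\beta$, the list contains every nonzero subspace $S$ with $\dim S\le k$ and $u(X,S)\ge\tau$, and every listed subspace has score at least $\tau/4$.

Selecting a single leading subspace needs a lead of only $O(\log(1/\delta)/\varepsilon)$. Listing is harder. For $\delta\le\varepsilon^2/k$ and large enough $n$ and $d$, a threshold of $\Omega(k^{3/2}/\varepsilon)$ is necessary, even if the list only has to omit subspaces of score zero (Theorem 3.6).

### 1.2 Our Contributions: Privately Listing Subspaces – Approximate Case

Our principal result is for points that are merely close to the subspaces. Let the data lie in the unit ball, and define
$$u_{\gamma,\sigma}(X,S)=\min_{v\in S,\ \|v\|=1}\ \big|\{i:\operatorname{dist}(X_i,S)\le\gamma,\ |\langle X_i,v\rangle|>\sigma\}\big|.$$
Here $\gamma$ measures closeness and $\sigma$ measures non-degeneracy. Note that $u_{0,0}=u$. Write $\Pi_S$ for the orthogonal projection onto $S$.

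**Theorem 1.2 (Main Result – Approximate Case).** There is a constant $C$ for which the following holds. Let $\sigma,\alpha,\gamma\in(0,1)$ satisfy
$$\alpha\le\frac{\sigma}{12}\qquad\text{and}\qquad \gamma\le\frac{\alpha\sigma}{C\,k^{3/2}\sqrt d\,\ln^{5/2}(nk/\delta\beta\gamma)}.$$
Then there are a threshold $\tau=\tilde O(k^{3/2}/\varepsilon)$ and an algorithm that maps $n$ points of the unit ball to a finite list of $k$-dimensional subspaces, with the following properties.

- The algorithm is $(\varepsilon,\delta)$-differentially private.
- For every $X$, with probability at least $1-\beta$, every $k$-dimensional $S$ with $u_{\gamma,\sigma}(X,S)\ge\tau$ has a listed $\hat S$ with $\|\Pi_{\hat S}-\Pi_S\|\le\alpha$, and every listed $\hat S$ has $u_{3\alpha,\sigma/2}(X,\hat S)\ge\tau/4$.

The dimension affects $\tau$ only through $\log(1/\gamma)$, and the lower bound carries over (Theorem 4.7). In particular, a well-conditioned, nearly $k$-dimensional Gaussian is found from $\tilde O(k^{3/2}/\varepsilon)$ samples hidden among arbitrary other points (Remark 4.6).

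These results concern the amount of data. The algorithms enumerate subsets, and we do not claim that they are efficient. We have not optimized the logarithms, or the powers of $k$ and $\sigma$ in the condition on $\gamma$.

### 1.3 Related Work

The approximate algorithm of [SS21] was refined by Kamath, Mouzakis, Singhal, Steinke and Ullman [KMS+22]. Tsfadia [Tsf24] studied distribution-free versions, and [PTU24, Tsf24] give lower bounds relating the spectral gap to the dimension. All of these concern one dominant subspace. Wang, Wang and Singh [WWS15] studied private clustering into a given number of subspaces, with bounds polynomial in $d$.

Kaplan, Mansour, Moran, Stemmer and Tur [KMM+25] privately find one subspace of the span of the data that contains most of the points. Moran and Yan [MY26] obtain the optimal dependence on dimension for the corresponding learning problem. They sample a subspace spanned by the data, with a reward for each point it contains and a penalty for each dimension. A single round of our exact algorithm is a variant of their mechanism.

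Scores can also be estimated through private query release. Ghazi, Golowich, Kumar and Manurangsi [GGKM21] release all counts for classes of finite Littlestone dimension, such as subspaces. The PREM algorithm of Ghazi et al. [GGK+25] releases counts with relative error on a finite domain. We use PREM as our final step.

**Limitations of Prior Work.** The subspace learners above do not recover overlapping subspaces. The error bound of [GGKM21] grows as a power of $n$. It also does not cover neighbourhoods of subspaces, which have infinite Littlestone dimension. PREM does not apply directly to exact data in $\mathbb R^d$, and running it on a discretization of the unit ball gives a threshold polynomial in $d$.

### 1.4 Our Techniques

Both algorithms have three steps.

1. *Rounding* privately replaces $\mathbb R^d$ by a set $\Omega$ of $e^{\tilde O(k)}$ points.
2. *Spanning* privately finds polynomially many points of $\Omega$ such that every high-scoring subspace is spanned, or nearly spanned, by some of them. It uses the weight doubling of [Cla95, BG95].
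3. *Filtering* applies PREM to the resulting $e^{\tilde O(k)}$ candidates.

The first two steps take many rounds, so ordinary composition is too expensive. Instead, a person pays only for rounds whose output concerns them, and there are $\tilde O(k)$ such rounds. This style of accounting comes from private set cover [GLM+10]; see also [KMS21, CL23]. We prove the version we need in Lemma 2.4.

In the approximate case we cannot release the span of any data points, because the span reveals their perturbations. Instead, we sample a *subset* $A$ of the data, weighted by a negative power of the determinant of its regularized second-moment matrix $M_A$. A person of high leverage then almost never belongs to $A$. A person of low leverage barely affects Gaussian samples with covariance $M_A$ or $M_A^{-1}$. The privacy of Gaussian samples under small leverage appears in [BBDS12, She19, BHS23], and volume arguments for outlier removal appear in [DV04].

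Rounding releases about $k$ samples with covariance $M_A$, which locate $A$ in the ambient space. Each person pays for this once. Spanning may charge a person $\tilde O(k)$ times, so its rounds must be cheaper. It releases only logarithmically many samples, with covariance $M_A^{-1}$. These define slabs that contain $A$ and exclude almost all the weight far from its subspace, which is all that weight doubling needs.

## 2 Notations, Definitions, and Background Results

We write $|\mu|$ for the total mass of a measure $\mu$, and $[z]$ for the unit mass at $z$. The multiset $A+x$ is $A$ with one more copy of $x$.

### 2.1 Linear Algebra and Probability Preliminaries

We use two standard facts. First, if $\dim S=\dim\hat S$, then $\|\Pi_S-\Pi_{\hat S}\|$ is the largest distance from a unit vector of $\hat S$ to $S$. If this is at most $\alpha<1$, then every unit vector of either subspace is within $2\alpha$ of a unit vector of the other. Second, for $\rho\le1$, the unit ball and unit sphere of $\mathbb R^m$ have $\rho$-nets of size at most $(3/\rho)^m$.

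**Lemma 2.1 (Gaussian Tails [LM00, DS01]).** Let $t>0$, and let $H$ be a $k\times m$ standard Gaussian matrix with $k\le m$. Each of the following events has probability at most $e^{-t}$:
$$\chi^2_m>m+2\sqrt{mt}+2t,\qquad \chi_m^2<m-2\sqrt{mt},\qquad s_k(H)<\sqrt m-\sqrt k-\sqrt{2t}.$$
Also, by the Chernoff bound, $\Pr[\chi^2_m\le sm]\le(es)^{m/2}$ for $0<s<1$.

**Lemma 2.2 (Hitting Sets).** Let a finite set $\Omega$ carry nonnegative weights of total $W>0$. Given at most $K$ subsets of $\Omega$, each of weight greater than $1$, some set of at most $W\ln K+1$ points meets them all.

*Proof.* Draw $\lfloor W\ln K\rfloor+1$ points independently in proportion to weight. Each subset is missed with probability less than $1/K$. ∎

### 2.2 Privacy Preliminaries

An algorithm $M$ is $(\varepsilon,\delta)$-differentially private (DP) [DMNS06] if
$$\Pr[M(X)\in F]\le e^\varepsilon\Pr[M(X')\in F]+\delta$$
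for all events $F$ and all $X,X'$ differing in one entry. Post-processing preserves this property, and the parameters add under adaptive composition.

**Lemma 2.3 (PREM; [GGK+25, Theorem 3.1] with $\zeta=1/4$).** Let $\mathcal Q$ be a family of subsets of a finite set $\Omega$. There is an $(\varepsilon,\delta)$-DP algorithm that takes $Y\in\Omega^n$ and, with probability at least $1-\beta$, returns estimates satisfying
$$\tfrac34|Y\cap Q|-\tau_3\le\hat c(Q)\le\tfrac54|Y\cap Q|+\tau_3\qquad\text{for all }Q\in\mathcal Q.$$
Here $\tau_3=O(f\operatorname{polylog}f)$ for $f=\varepsilon^{-1}(\log n\log\frac1\delta)^{3/2}\sqrt{\log|\Omega|}\,\log(|\mathcal Q|/\beta)$.

### 2.3 A Mechanism for Repeatedly Selecting Subsets

Fix integers $\lambda,B\ge1$, and put
$$N=nB+1,\qquad \eta=\frac{\varepsilon}{60\lambda\sqrt B}.$$
A *selection process with budget $B$* runs for at most $N$ rounds. In each round, the earlier outputs determine:

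- for every finite multiset $A$ of points, a finite measure $\mu_A$ on outputs, with $|\mu_\emptyset|=1$;
- for every point $x$, a set $E_x$ of outputs that *charge* $x$.

The output of the round is drawn from the distribution proportional to
$$e^\lambda[\bot]+\sum_{A\subseteq X}\eta^{|A|}\mu_A,$$
where $A$ ranges over the $2^n$ subcollections of the data. We think of this as choosing either $\bot$ or a hidden set $A$. The symbol $\bot$ charges nobody and *halts* the process. The process may also *abort*, by a rule that depends only on its outputs. We require two properties.

**(P1)** For all $A$ and $x$, there is a measure $\nu$ with $\mu_{A+x}\le10\cdot\mathbf 1_{E_x}\mu_A+\nu$ and $|\nu|\le3e^{-\lambda}|\mu_A|$.

**(P2)** No possible sequence of outputs charges any point more than $B$ times.

**Lemma 2.4.** Suppose $e^\lambda\ge20nN/\delta\beta$.

1. The sequence of outputs is $(\varepsilon,\delta)$-DP.
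2. With probability at least $1-\beta$, the process either aborts or halts in a round with the following property. For every integer $a\ge1$, every collection of at least $3a/\eta$ data points has a subcollection $A$ of size $a$ with $|\mu_A|<e^{2\lambda-a}$.

*Proof.* **Part 1.** Let $X=X^-+x$. Let $P$ and $Q$ be the laws of the output sequence on $X^-$ and $X$, with the same parameters. Fix a history, and put
$$\mu=e^\lambda[\bot]+\sum_{A\subseteq X^-}\eta^{|A|}\mu_A,\qquad \mu'=\sum_{A\subseteq X^-}\eta^{|A|}\mu_{A+x}.$$
The next output has law proportional to $\mu$ under $P$, and to $\mu+\eta\mu'$ under $Q$. By (P1),
$$\mu'=f\mu+\nu,\qquad 0\le f\le10\cdot\mathbf 1_{E_x},\qquad \nu\ge0,\qquad|\nu|\le3e^{-\lambda}|\mu|.\tag{1}$$
Let $Q^\circ$ be the process that uses the law proportional to $(1+\eta f)\mu$ in each round. Coupling round by round gives $d_{TV}(Q,Q^\circ)\le3Ne^{-\lambda}$.

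Let $(P_1,P_2)$ be either $(P,Q^\circ)$ or $(Q^\circ,P)$. The likelihood ratio of $P_2$ to $P_1$ in one round is $r/\mathbb E r$, where $r=(1+\eta f)^{\pm1}$ and the expectation is under $P_1$ given the history. Put $p=1+2\lambda/\varepsilon$, so that $|p\ln r|\le\mathbf 1_{E_x}/(2\sqrt B)$. We use Bernoulli's inequality, then $r-1\ge\ln r$, then $1+t\ge e^{t-t^2}$ for $|t|\le\frac12$:
$$(\mathbb Er)^p\ge1+p(\mathbb Er-1)\ge\mathbb E[1+p\ln r]\ge\mathbb E\big[r^pe^{-\mathbf 1_{E_x}/4B}\big].$$
So the running product of the factors $(r/\mathbb Er)^pe^{-\mathbf 1_{E_x}/4B}$ is a supermartingale under $P_1$. By (P2), $\mathbb E_{P_1}[(dP_2/dP_1)^p]\le e^{1/4}$. Markov's inequality gives
$$P_2\big[dP_2/dP_1>e^{\varepsilon/2}\big]\le e^{1/4-(p-1)\varepsilon/2}\le2e^{-\lambda}.$$
Hence $P$ and $Q$ satisfy the privacy inequality in both directions with parameters $(\varepsilon/2,7Ne^{-\lambda})$. Replacing a point is a deletion followed by an insertion, so the process is $(\varepsilon,20Ne^{-\lambda})$-DP.

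**Part 2.** Consider three kinds of event in a given round.

- The set $A=\emptyset$ is chosen. This has probability at most $e^{-\lambda}$.
- A given data point belongs to the chosen set and is not charged. By (1), this has probability at most $3e^{-\lambda}$.
- The output is $\bot$ although $\sum_A\eta^{|A|}|\mu_A|>e^{2\lambda}$. This has probability at most $e^{-\lambda}$.

With probability at least $1-5nNe^{-\lambda}\ge1-\beta$, none of these ever occurs. Then every output other than $\bot$ charges a data point, so there are at most $nB$ such outputs. Unless it aborts, the process therefore halts, in a round with $\sum_A\eta^{|A|}|\mu_A|\le e^{2\lambda}$. A collection violating the claim would have at least $(3/\eta)^a$ subcollections of size $a$. These would contribute at least $3^ae^{2\lambda-a}>e^{2\lambda}$ to the sum. ∎

## 3 Exact Case

**Problem 3.1.** Given $X\in\mathbb R^{d\times n}$, output a finite list that contains every nonzero subspace of dimension at most $k$ and score at least $\tau$, and that contains no subspace of score below $\tau/4$.

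We prove Theorem 1.1 by showing that Algorithm 1 is $(3\varepsilon,3\delta)$-DP (Lemma 3.2) and solves Problem 3.1 with probability at least $1-3\beta$ (Lemma 3.5). Rescaling the parameters then gives the theorem.

Set $\lambda=\lceil C_0\ln(nk/\delta\beta)\rceil$. We take the constant $C_0$ large enough that $e^\lambda$ exceeds each of the finitely many fixed polynomials in $n,k,\lambda,1/\delta,1/\beta$ that arise below. Call a subspace *small* if its dimension is at most $k$. In both of our algorithms, the output is the empty list if a selection process aborts or runs out of rounds.

---

**Algorithm 1: DP Exact Subspace Lister**

**Step 1 (Rounding).** Run the following selection process with budget $k+1$. Its outputs are small subspaces.

- Let $V(x)$ be the intersection of the earlier outputs that contain $x$, or $\mathbb R^d$ if there are none. Call $x$ *loose* in $S$ if $x\in S$ and $V(x)\not\subseteq S$.
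- Call $A$ *admissible* if all its points are loose in a common small subspace. Put $\mu_A=e^{-\lambda\operatorname{rank}A}[\operatorname{span}A]$ for admissible $A$, and $\mu_A=0$ otherwise.
- An output $S$ charges the points that are loose in $S$.

Afterwards, for every intersection $V$ of at most $k+1$ outputs (including $V=\mathbb R^d$) and every $i\le n$, draw an independent standard Gaussian vector $y_{V,i}\in V$. Let $\Omega$ be the set of these vectors, and put $Y_i=y_{V(X_i),i}$.

**Step 2 (Spanning).** Give each point of $\Omega$ weight $w=1/|\Omega|$. Run the following selection process on $Y$ with budget $\lceil\log_2|\Omega|\rceil+1$.

- Let $Z\subseteq\Omega$ be a smallest set that meets $S\setminus T$ whenever $S,T$ are small and $w(S\setminus T)>1$. Let $J$ be the set of subspaces spanned by at most $k$ points of $Z$.
- For $T\in J$, call $(T,A)$ *admissible* if $\operatorname{span}A$ is small, no point of $A$ lies in $T$, and $w(\operatorname{span}A\setminus T)\le1$. Put
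$$\mu_A=\frac{e^{-\lambda\operatorname{rank}A}}{|J|}\sum_{T:\ (T,A)\text{ admissible}}[(T,\operatorname{span}A)].$$
- An output $(T,S)$ charges the points of $\Omega$ in $S\setminus T$ and doubles their weights.

**Step 3 (Filtering).** With the final $J$, run PREM on $Y$ and the sets $\Omega\cap(S\setminus T)$ for $S,T\in J$. List each nonzero $S\in J$ such that $\hat c(S\setminus T)\ge\tau/2$ for all $T\in J$ with $T\subsetneq S$.

---

We first record the sizes of these objects. Each change to $V(x)$ lowers its dimension, and the first change lowers it to at most $k$. So $V(x)$ is an intersection of at most $k+1$ outputs, and $Y$ is well defined. We have $|\Omega|\le n(nk+n+2)^{k+1}\le e^{k\lambda}$.

In Step 2 the total weight grows by at most $1$ per round. The sets $S\setminus T$ cut out at most $(|\Omega|+1)^{2k}$ subsets of $\Omega$. Lemma 2.2 gives $|Z|=O(nk^3\lambda^2)$, so $|J|\le(|Z|+1)^k\le e^{k\lambda}$.

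### 3.1 Privacy

**Lemma 3.2.** Steps 1 and 2 satisfy (P1) and (P2), and Algorithm 1 is $(3\varepsilon,3\delta)$-DP.

*Proof.* In both steps, admissibility passes from $A+x$ to $A$. If $x\notin\operatorname{span}A$, then $|\mu_{A+x}|\le e^{-\lambda}|\mu_A|$, which gives (P1).

Suppose instead that $x\in\operatorname{span}A$. Then $\mu_{A+x}\le\mu_A$, and it suffices to check that every output in the support of $\mu_{A+x}$ charges $x$. In Step 1, $x$ is loose in a subspace containing $\operatorname{span}A$, so it is loose in $\operatorname{span}A$. In Step 2, $x\in\operatorname{span}A\setminus T$.

For (P2), each charge in Step 1 changes $V(x)$. Each charge in Step 2 doubles a weight that started at $1/|\Omega|$ and is currently at most $1$.

Given the outputs of Step 1 and the vectors $y_{V,i}$, the point $Y_i$ depends only on $X_i$. So neighbouring inputs give neighbouring datasets $Y$. Lemmas 2.3 and 2.4 and composition finish the proof. ∎

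### 3.2 Accuracy

We first show that rounding nearly preserves the number of points in every small subspace.

**Lemma 3.3.** There is $\tau_1=O(k^{3/2}\lambda^2/\varepsilon)$ such that, with probability at least $1-\beta$, Step 1 halts and $\big||X\cap S|-|Y\cap S|\big|\le\tau_1$ for all small $S$.

*Proof.* Apply Lemma 2.4 with $a=3k\lambda$, and put $\tau_1=3a/\eta$. Admissible sets have mass at least $e^{-k\lambda}\ge e^{2\lambda-a}$. So, at the end, fewer than $\tau_1$ data points are loose in any small $S$. Writing $c(S)=|\{i:V(X_i)\subseteq S\}|$, we get $0\le|X\cap S|-c(S)\le\tau_1$.

The $Y_j$ are independent Gaussians in the spaces $V(X_j)$. Almost surely, for every index set $I$ and every $j\notin I$, the point $Y_j$ lies in $\operatorname{span}(Y_i:i\in I)$ only if all of $V(X_j)$ does. Let $I$ index a maximal independent subset of $Y\cap S$. Every other $Y_j\in S$ then has $V(X_j)\subseteq S$. Hence $0\le|Y\cap S|-c(S)\le k\le\tau_1$. ∎

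Next, the final set $Z$ spans almost all the data in every small subspace. Write $S^\circ=\operatorname{span}(Z\cap S)$, which belongs to $J$.

**Lemma 3.4.** There is $\tau_2=O(k^{3/2}\lambda^{5/2}/\varepsilon)$ such that, with probability at least $1-\beta$, Step 2 halts and $|Y\cap(S\setminus S^\circ)|<\tau_2$ for all small $S$.

*Proof.* The set $Z$ misses $S\setminus S^\circ$, so $w(S\setminus S^\circ)\le1$. Thus $(S^\circ,A)$ is admissible for every $A\subseteq Y\cap(S\setminus S^\circ)$, and $|\mu_A|\ge e^{-2k\lambda}$. Apply Lemma 2.4 with $a=4k\lambda$ and $B=O(k\lambda)$. ∎

In Step 3, both $\log|\Omega|$ and $\log|\mathcal Q|$ are $O(k\lambda)$. So PREM has error $\tau_3=\tilde O(k^{3/2}/\varepsilon)$. Set $\tau=20(\tau_1+\tau_2+\tau_3)$.

**Lemma 3.5.** Algorithm 1 solves Problem 3.1 with probability at least $1-3\beta$.

*Proof.* Assume the conclusions of Lemmas 2.3, 3.3 and 3.4. Then $|u(X,S)-u(Y,S)|\le2\tau_1$ for every nonzero small $S$.

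Suppose $u(X,S)\ge\tau$. Then $u(Y,S)\ge\tau_2$, which forces $S=S^\circ\in J$. For every $T\subsetneq S$ in $J$,
$$\hat c(S\setminus T)\ge\tfrac34(\tau-2\tau_1)-\tau_3\ge\tau/2,$$
so $S$ is listed.

Conversely, suppose $S$ is listed, and let $T\subsetneq S$ be any subspace. Then $T^\circ\in J$ and $T^\circ\subsetneq S$, so
$$|Y\cap(S\setminus T)|\ge|Y\cap(S\setminus T^\circ)|-\tau_2\ge\tfrac45(\tau/2-\tau_3)-\tau_2.$$
Therefore $u(X,S)\ge0.4\tau-\tau_3-\tau_2-2\tau_1\ge\tau/4$. ∎

### 3.3 Lower Bound

We place $\Theta(k)$ fingerprinting instances, each with $\Theta(\sqrt k/\varepsilon)$ users, in one arrangement of subspaces. Combining instances in this way follows Bun, Ullman and Vadhan [BUV14]. The correlation argument follows [Tar08, DSS+15].

**Theorem 3.6.** There are constants $c,C>0$ for which the following holds. Let $k\ge C$, $d\ge3k$, $n\ge Ck^{5/2}/\varepsilon$ and $\delta\le\varepsilon^2/k$. Suppose that on every input, with probability at least $0.9$, an $(\varepsilon,\delta)$-DP algorithm lists every $k$-dimensional subspace of score at least $\tau$ and none of score $0$. Then $\tau\ge ck^{3/2}/\varepsilon$.

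*Proof.* Put $p=\lfloor k/2\rfloor$, $q=k-p$ and $r=\lfloor\sqrt q/(1000\varepsilon)\rfloor$. We show that $\tau\ge pr/10$. We may assume $\tau\le pr$ and $\delta=\varepsilon^2/k$.

*The arrangement.* Take orthonormal vectors $e_0,\dots,e_q,f_1,\dots,f_{4p}$. There are $4p$ groups of $r$ users. User $i$ of group $g$ has bits $b_{gi1},\dots,b_{giq}$ and holds the point
$$\frac1{\sqrt{k+1}}\Big(e_0+f_g+\sum_{j=1}^q(1-b_{gij})e_j\Big).$$
Add $pr$ copies of each of $e_1,\dots,e_q,f_1,\dots,f_{4p}$, and pad with zeros. For a set $I$ of $p$ groups and $1\le j\le q$, let
$$S_{I,j}=\operatorname{span}\big(\{f_g:g\in I\}\cup\{e_l:0\le l\le q,\ l\ne j\}\big).$$
This subspace has dimension $k$ and contains exactly $c(I,j)=\sum_{g\in I}\sum_ib_{gij}$ users. A hyperplane of $S_{I,j}$ either misses a repeated vector of $S_{I,j}$ or equals $S_{I,j}\cap e_0^\perp$. So $\min\{c(I,j),pr\}\le u(X,S_{I,j})\le c(I,j)$. On a successful run,
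$$S_{I,j}\text{ is listed if }c(I,j)\ge\tau,\text{ and is not listed if }c(I,j)=0.\tag{2}$$
For each $j$, choose $I_j$ so that $S_{I_j,j}$ is not listed, or choose it arbitrarily if this is impossible. Let $o_{gj}=\mathbf 1[g\in I_j]$. These bits are a post-processing of the output.

*The distribution.* Draw independent angles $\phi_{gj}$. Each is $0$, is $\pi/2$, or is uniform on $(0,\pi/2)$, with probability $1/3$ apiece. Given the angles, let the bits $b_{gij}$ be independent with means $\theta_{gj}=\sin^2\phi_{gj}$.

For each $j$, Hoeffding's inequality shows that at least $p$ groups have $\phi_{gj}=0$, except with probability $e^{-p/18}\le0.05$. In that case (2) gives $c(I_j,j)<\tau$ on a successful run. Hence
$$\mathbb E\,c(I_j,j)\le\tau+0.15\,pr.\tag{3}$$

*The consequence of privacy.* Let $F(\phi)$ be the average over $g,j$ of $\mathbb E[o_{gj}\mid\phi_{gj}=\phi]$. This is a polynomial in $\sin^2\phi$, and its mean under the angle distribution is $1/4$. Fix $\phi_0\in[0,\pi/2]$, and define
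$$\Xi_{gi}=\sum_{j:\ \phi_0<\phi_{gj}<\pi/2}o_{gj}\,\xi_{gij},\qquad \xi_{gij}=\frac{b_{gij}-\theta_{gj}}{\sqrt{\theta_{gj}(1-\theta_{gj})}}.$$
On $(0,\pi/2)$, the derivative of $\mathbb E[o_{gj}\mid\phi_{gj}=\phi]$ is $2\,\mathbb E[o_{gj}\sum_i\xi_{gij}\mid\phi_{gj}=\phi]$. The angle has density $2/(3\pi)$ there. Integrating gives
$$F(\pi/2)-F(\phi_0)=\frac{3\pi}{4pq}\sum_{g,i}\mathbb E\,\Xi_{gi}.\tag{4}$$

Fix a user and write $\Xi=\Xi_{gi}$. Define $\Xi'$ using the same $\xi_{gij}$, but compute $o$ from an input in which this user's bits are resampled given the angles. Then $\mathbb E\Xi'=0$, $\mathbb E\Xi'^2\le q$ and $\mathbb E\Xi^2\le q^2$. The laws of $\Xi$ and $\Xi'$ satisfy the privacy inequality in both directions. Integrate their tails, using privacy up to $q/\sqrt\delta$ and the second moments beyond that. This gives
$$\mathbb E\Xi_+\le e^\varepsilon\mathbb E\Xi'_++2q\sqrt\delta,\qquad \mathbb E\Xi_-\ge e^{-\varepsilon}\mathbb E\Xi'_--2q\sqrt\delta,$$
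and the same bounds with $+$ and $-$ exchanged. Since $\mathbb E\Xi'_+=\mathbb E\Xi'_-\le\sqrt q/2$,
$$|\mathbb E\Xi|\le\sqrt q\sinh\varepsilon+4q\sqrt\delta\le6\varepsilon\sqrt q.$$

By (4), $|F(\pi/2)-F(\phi_0)|\le18\pi r\varepsilon/\sqrt q\le0.057$ for every $\phi_0$. Hence $F(\pi/2)\ge0.193$. A group with $\phi_{gj}=\pi/2$ has all $r$ of its bits in column $j$ equal to $1$. So the average over $j$ of $\mathbb E\,c(I_j,j)$ is at least $4p\cdot\frac13\cdot0.193\,r\ge0.25\,pr$. Comparing with (3) gives $\tau\ge pr/10$. ∎

## 4 Approximate Case

**Problem 4.1.** Given $n$ points of the unit ball, output a finite list of $k$-dimensional subspaces. Every $k$-dimensional $S$ with $u_{\gamma,\sigma}(X,S)\ge\tau$ must have a listed $\hat S$ with $\|\Pi_{\hat S}-\Pi_S\|\le\alpha$. Every listed $\hat S$ must have $u_{3\alpha,\sigma/2}(X,\hat S)\ge\tau/4$.

After rescaling $\varepsilon,\delta,\beta$, Theorem 1.2 follows from the privacy (Lemma 4.3) and accuracy (Lemma 4.5) of Algorithm 2. We now set $\lambda=\lceil C_0\ln(nk/\delta\beta\gamma)\rceil$. The hypotheses give $d\le\gamma^{-2}$, so $e^\lambda$ also dominates the fixed polynomials in $d$ and $1/\gamma$ that arise below.

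We first define the replacement for the rank penalty. Given a radius $r\ge\gamma$ and a number of samples $m\ge\lambda$, put
$$h=\frac1{\sqrt{m\lambda}},\qquad a=\Big\lceil\frac{6k\lambda^2}h\Big\rceil,\qquad\kappa=r\sqrt a,$$
$$M_A=\kappa^2I+\sum_{x\in A}xx^T,\qquad\varphi(A)=\det(M_A/\kappa^2)^{-2\lambda/h}.$$
Let $\mathcal G_A^+$ and $\mathcal G_A^-$ be the laws of a $d\times m$ matrix whose columns are independent samples from $\mathcal N(0,M_A)$ and $\mathcal N(0,M_A^{-1})$, respectively.

**Lemma 4.2.**

1. Suppose $A$ consists of at most $a$ points of the unit ball, all within $r$ of a $k$-dimensional subspace $S$. Then $e^TM_Ae\le2\kappa^2$ for every unit vector $e\perp S$, and $\varphi(A)\ge e^{3k\lambda-a}$.
2. For any $A$ and $x$, let $t=x^TM_A^{-1}x$. Then $\varphi(A+x)\le\varphi(A)$. If $t>h$, then $\varphi(A+x)\le e^{-\lambda}\varphi(A)$.
3. If $t\le h$, then $x^TM_{A+x}^{-1}x\le h$. Moreover, for either sign, $d\mathcal G^\pm_{A+x}/d\mathcal G^\pm_A\le10$ except with probability $e^{-\lambda}$ under $\mathcal G^\pm_{A+x}$.

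*Proof.* **Part 1.** We have $e^TM_Ae\le\kappa^2+ar^2=2\kappa^2$. Write $M_A/\kappa^2$ in an orthonormal basis whose first $k$ vectors span $S$. The first $k$ diagonal entries are at most $1+r^{-2}$. The others exceed $1$ by at most $1$ in total. By Hadamard's inequality,
$$\ln\det(M_A/\kappa^2)\le k\ln(1+\gamma^{-2})+1\le k\lambda.$$
So $\varphi(A)\ge e^{-a/3}\ge e^{3k\lambda-a}$.

**Part 2.** We have $\det M_{A+x}=(1+t)\det M_A$ and $\ln(1+h)\ge h/2$.

**Part 3.** The first claim holds because $M_{A+x}\succeq M_A$. After whitening and rotating, the two column distributions differ in one coordinate only, where the variance ratio is $s=(1+t)^{\pm1}$. Under $\mathcal G^\pm_{A+x}$, the log-likelihood ratio is therefore distributed as
$$\tfrac m2(s-1-\ln s)+\tfrac12(s-1)(\chi^2_m-m).$$
Here $|s-1|\le h$ and $s-1-\ln s\le h^2/2$. By Lemma 2.1, except with probability $e^{-\lambda}$, this is at most $mh^2/4+2h\sqrt{m\lambda}\le9/4<\ln10$. ∎

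The algorithm uses two radii,
$$\rho=10\gamma\lambda\sqrt d,\qquad \rho_*=45\rho\sqrt{6k\lambda^3}.$$
For a large enough constant $C$, the hypotheses of Theorem 1.2 give
$$200\rho\le2k\rho_*/\sigma\le\alpha\le\sigma/12.\tag{5}$$

---

**Algorithm 2: DP Approximate Subspace Lister**

**Step 1 (Rounding).** Use $r=\gamma$ and $m=16(k+\lambda)$. Run the following selection process with budget $1$. Its outputs are $d\times m$ matrices.

- A point is *covered* if it is within $\rho$ of the column span of an earlier output.
- Call $A$ *admissible* if it has at most $a$ points, all uncovered and all within $\gamma$ of a common $k$-dimensional subspace. Put $\mu_A=\varphi(A)\mathcal G^+_A$ for admissible $A$, and $\mu_A=0$ otherwise.
- An output charges the points that it newly covers.

Afterwards, let $\Omega$ consist of $0$ and a $\rho$-net of the unit ball of each output's column span. If $X_i$ is covered, let $Y_i$ be a nearest point of $\Omega$, so that $\|X_i-Y_i\|\le2\rho$. Otherwise let $Y_i=0$.

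**Step 2 (Spanning).** Use $r=3\rho$ and $m=\lambda$, so that $a=6k\lambda^3$ and $\rho_*=15\kappa$. For subspaces $S,T$, write
$$R_s(S,T)=\{y\in\Omega:\operatorname{dist}(y,S)\le s,\ \operatorname{dist}(y,T)>\sigma/2\}.$$
Give each point of $\Omega$ weight $w=1/|\Omega|$. Run the following selection process on $Y$ with budget $\lceil\log_2|\Omega|\rceil+3$.

- Let $Z\subseteq\Omega$ be a smallest set that meets every $R_{\rho_*}(S,T)$ of weight greater than $1$. Let $J$ be the set of subspaces spanned by fewer than $k$ points of $Z$.
- For $T\in J$, call $(T,A)$ *admissible* if $A$ is empty, or if $|A|\le a$ and some $k$-dimensional $S$ satisfies $A\subseteq R_{3\rho}(S,T)$ and $w(R_{\rho_*}(S,T))\le1$. Put
$$\mu_A=\frac{\varphi(A)}{|J|}\sum_{T:\ (T,A)\text{ admissible}}[T]\otimes\mathcal G_A^-.$$
- An output $(T,U)$ charges the points of
$$D=\{y\in\Omega:\|U^Ty\|^2\le5\lambda,\ \operatorname{dist}(y,T)>\sigma/2\}.$$
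If $w(D)>2$, abort. Otherwise double the weights in $D$.

**Step 3 (Filtering).** The *candidates* are the $k$-dimensional subspaces spanned by points of the final $Z$. For each candidate $\hat S$ and each $v$ in an $\alpha$-net of its unit sphere, let
$$Q_{\hat S,v}=\{y\in\Omega:\operatorname{dist}(y,\hat S)\le2\alpha,\ |\langle y,v\rangle|>3\sigma/4\}.$$
Run PREM on $Y$ and these sets. List $\hat S$ if $\hat c(Q_{\hat S,v})\ge\tau/2$ for every $v$ in its net.

---

Again we record sizes. The net bound gives $\ln|\Omega|\le16(k+\lambda)\lambda=O(k\lambda^2)$. In Step 2 the total weight is always at most $W=2N+1$.

Squared distance to a subspace is a linear function of $yy^T\in\mathbb R^{d^2}$. So each $R_{\rho_*}(S,T)$ is cut out by two halfspaces in that space. By the Sauer–Shelah lemma, there are at most $(|\Omega|+1)^{2(d^2+1)}$ such sets. Lemma 2.2 then gives $|Z|+1\le e^\lambda$. Hence $|J|$ and the number of candidates are at most $e^{k\lambda}$, and Step 3 has at most $e^{2k\lambda}$ queries.

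### 4.1 Privacy

**Lemma 4.3.** Steps 1 and 2 satisfy (P1) and (P2), and Algorithm 2 is $(3\varepsilon,3\delta)$-DP.

*Proof.* We start with (P2). In Step 1 a point is newly covered at most once. In Step 2, every charge except possibly an aborting one doubles a weight that is currently at most $2$. So there are at most $\log_2|\Omega|+3$ charges.

For (P1), admissibility again passes from $A+x$ to $A$. If $x^TM_A^{-1}x>h$, then (P1) follows from part 2 of Lemma 4.2. Otherwise, by parts 2 and 3, it suffices to prove the following: whenever $A+x$ is admissible (with a given $T$, in Step 2), the output drawn for it charges $x$ except with probability $2e^{-\lambda}$. The measure $\nu$ is then the part of $\mu_{A+x}$ on which $x$ is not charged or the likelihood ratio exceeds $10$. Write $M=M_{A+x}$, so that $x^TM^{-1}x\le h$.

*Step 1.* The output is $G=M^{1/2}H$ for a standard Gaussian matrix $H$. By part 1 of Lemma 4.2, all but the top $k$ eigenvalues of $M$ are at most $2\kappa^2$. In an eigenbasis of $M$, split $H$ and $z=M^{-1/2}x$ into their top $k$ rows $H_1,z_1$ and their remaining rows $H_2,z_2$. Let $b$ be the minimum-norm solution of $H_1b=z_1$. Then
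$$\|x-Gb\|\le\sqrt2\,\kappa\,\|z_2-H_2b\|.$$

Except with probability $e^{-\lambda}$, we have $s_k(H_1)\ge\sqrt m/2$, and hence $\|b\|\le2\sqrt{h/m}$. The matrix $H_2$ is independent of $b$. So $\|H_2b\|\le\|b\|(\sqrt d+\sqrt{2\lambda})$, except with a further probability $e^{-\lambda}$. Since $\kappa\sqrt h\le\gamma\lambda\sqrt{7k}$, we obtain
$$\|x-Gb\|\le\sqrt{14k}\,\gamma\lambda\Big(2+\tfrac12\sqrt{d/k}\Big)\le\rho.$$
Admissibility says that $x$ was uncovered, so $x$ is charged.

*Step 2.* Admissibility gives $\operatorname{dist}(x,T)>\sigma/2$. Also $\|U^Tx\|^2$ is distributed as $(x^TM^{-1}x)\chi^2_\lambda$. This is at most $5\lambda$ except with probability $e^{-\lambda}$, and then $x\in D$.

Given the outputs of Step 1, the point $Y_i$ depends only on $X_i$. Lemmas 2.3 and 2.4 and composition finish the proof. ∎

### 4.2 Accuracy

We first show that every high-scoring subspace is close to a candidate.

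**Lemma 4.4.** There are $\tau_1=O(k^{3/2}\lambda^4/\varepsilon)$ and $\tau_2=O(k^{3/2}\lambda^5/\varepsilon)$ such that, with probability at least $1-3\beta$, both processes halt and the following hold for every $k$-dimensional $S$.

1. Fewer than $\tau_1$ uncovered data points are within $\gamma$ of $S$.
2. If $u_{\gamma,\sigma}(X,S)\ge\tau_1+\tau_2$, then some candidate $\hat S$ has $\|\Pi_{\hat S}-\Pi_S\|\le\alpha$.

*Proof.* In Step 1, any $a$ uncovered points within $\gamma$ of $S$ form an admissible set. Its mass is at least $e^{2\lambda-a}$ by Lemma 4.2. So Lemma 2.4 gives part 1 with $\tau_1=3a/\eta$, where $a=O(k^{3/2}\lambda^3)$ and $1/\eta=60\lambda/\varepsilon$.

Next we show that Step 2 is unlikely to abort. Suppose a round chooses an admissible $(T,A)$ with $A$ nonempty, and let $S'$ witness its admissibility. Let $y\in\Omega$ have $\operatorname{dist}(y,S')>\rho_*=15\kappa$, and let $e$ be the unit vector along $y-\Pi_{S'}y$. By Cauchy–Schwarz and Lemma 4.2,
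$$y^TM_A^{-1}y\ge\frac{\langle y,e\rangle^2}{e^TM_Ae}\ge\frac{225}2.$$
Therefore
$$\Pr[y\in D]\le\Pr[\chi^2_\lambda\le2\lambda/45]\le(2e/45)^{\lambda/2}\le e^{-\lambda}.$$
By Markov's inequality, such points contribute weight at most $1$ to $D$, except with probability $We^{-\lambda}$. The other points of $D$ lie in $R_{\rho_*}(S',T)$, which has weight at most $1$. The empty set is chosen with probability at most $e^{-\lambda}$ per round. So the process aborts with probability at most $N(W+1)e^{-\lambda}\le\beta$.

Now apply Lemma 2.4 to Step 2. If $(T,A)$ is admissible, then $|\mu_A|\ge\varphi(A)/|J|\ge e^{2\lambda-a}$. Here $a=6k\lambda^3$ and $1/\eta=O(\sqrt k\lambda^2/\varepsilon)$, so we may fix $\tau_2\ge3a/\eta$ of the stated order. In the final round, for every $k$-dimensional $S$ and every $T\in J$,
$$|Y\cap R_{3\rho}(S,T)|\ge\tau_2\ \Longrightarrow\ w(R_{\rho_*}(S,T))>1\ \Longrightarrow\ Z\cap R_{\rho_*}(S,T)\ne\emptyset.\tag{6}$$

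Suppose $u_{\gamma,\sigma}(X,S)\ge\tau_1+\tau_2$, and let $T\in J$. Since $\dim T<k$, there is a unit vector $v\in S\cap T^\perp$. By part 1, at least $\tau_2$ covered points satisfy $\operatorname{dist}(X_i,S)\le\gamma$ and $|\langle X_i,v\rangle|>\sigma$. For these points,
$$\operatorname{dist}(Y_i,S)\le3\rho,\qquad\operatorname{dist}(Y_i,T)\ge|\langle Y_i,v\rangle|>\sigma-2\rho\ge\sigma/2.$$
Let $Z_S$ be the set of points of $Z$ within $\rho_*$ of $S$. By (6), for every $T\in J$, some point of $Z_S$ is farther than $\sigma/2$ from $T$.

In particular, $Z_S$ contains $k$ independent points. Choose $z_1,\dots,z_k\in Z_S$ spanning a parallelepiped of maximum volume, and let $\hat S$ be their span. Each $z_j$ is farther than $\sigma/2$ from the span of the others, since otherwise an exchange would increase the volume. Hence every unit vector $\sum_jc_jz_j$ has all $|c_j|\le2/\sigma$. Its distance from $S$ is at most $2k\rho_*/\sigma$, which is at most $\alpha$ by (5). ∎

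The size bounds show that PREM has error $\tau_3=\tilde O(k^{3/2}/\varepsilon)$ in Step 3. Set $\tau=20(\tau_1+\tau_2+\tau_3)$.

**Lemma 4.5.** Algorithm 2 solves Problem 4.1 with probability at least $1-4\beta$.

*Proof.* Assume the conclusions of Lemmas 2.3 and 4.4.

Suppose $u_{\gamma,\sigma}(X,S)\ge\tau$, and let $\hat S$ be a candidate within $\alpha$ of $S$. Fix $v$ in the net of $\hat S$, and choose a unit vector $v'\in S$ within $2\alpha$ of $v$. At least $\tau-\tau_1$ covered points are within $\gamma$ of $S$ and have $|\langle X_i,v'\rangle|>\sigma$. By (5), these points satisfy
$$\operatorname{dist}(Y_i,\hat S)\le3\rho+\alpha\le2\alpha,\qquad|\langle Y_i,v\rangle|>\sigma-2\rho-2\alpha\ge3\sigma/4.$$
So $\hat c(Q_{\hat S,v})\ge\frac34(\tau-\tau_1)-\tau_3\ge\tau/2$. This holds for every $v$ in the net, so $\hat S$ is listed.

Conversely, suppose $\hat S$ is listed. Let $v'\in\hat S$ be any unit vector, and let $v$ be a net point within $\alpha$ of it. At least $\frac45(\tau/2-\tau_3)\ge\tau/4$ of the $Y_i$ lie in $Q_{\hat S,v}$. They are nonzero, so the corresponding $X_i$ are covered. These satisfy
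$$\operatorname{dist}(X_i,\hat S)\le2\alpha+2\rho\le3\alpha,\qquad|\langle X_i,v'\rangle|>3\sigma/4-\alpha-2\rho\ge\sigma/2.$$
Thus $u_{3\alpha,\sigma/2}(X,\hat S)\ge\tau/4$. ∎

**Remark 4.6 (Gaussian Subpopulations).** Suppose $\lceil4\tau\rceil$ of the points are independent samples from $\mathcal N(0,\Sigma)$ and the others are arbitrary. Suppose that, up to scale, the top $k$ eigenvalues of $\Sigma$ lie in $[1,K]$ and the rest are at most $\gamma_0^2\le1/d$. Let $S$ be the top eigenspace.

Fix a unit vector $v\in S$. By the Gaussian tail and two applications of Markov's inequality, with probability at least $0.4$ a sample $x$ satisfies all of
$$|\langle x,v\rangle|\ge\tfrac12,\qquad\|x\|^2\le20Kk,\qquad\operatorname{dist}(x,S)^2\le10\gamma_0^2d.$$
As $v$ varies, these events have VC dimension $O(k)$. So, with probability at least $1-\beta$, each holds for at least a quarter of the samples. After scaling all nonzero points to unit length, we get $u_{\gamma,\sigma}(X,S)\ge\tau$ for $\gamma=7\gamma_0\sqrt d$ and $\sigma=1/(9\sqrt{Kk})$.

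Theorem 1.2 therefore lists $S$ to accuracy $\alpha\le\sigma/12$ when $\gamma_0\le\alpha/\tilde O(dk^2\sqrt K)$. This is the same power of $d$ that [SS21] requires when the entire dataset comes from one Gaussian. Unlike their bound, ours depends on $K$.

### 4.3 Lower Bound

**Theorem 4.7.** Let $k,d,n,\delta$ be as in Theorem 3.6, and let $\gamma\ge0$, $\sigma\le1/(4k)$ and $\alpha\le\sigma/12$. Any $(\varepsilon,\delta)$-DP algorithm that solves Problem 4.1 with probability at least $0.9$ on every input has $\tau=\Omega(k^{3/2}/\varepsilon)$.

*Proof.* Use the datasets from Theorem 3.6, which lie in the unit ball. Regard $S=S_{I,j}$ as listed if some listed subspace is within $\alpha$ of it. It suffices to verify (2), because the rest of that proof uses nothing else about the list.

Suppose $c(I,j)\ge\tau$, and let $v\in S$ be a unit vector. If some coordinate of $v$ other than the $e_0$ coordinate exceeds $\sigma$ in absolute value, then the $pr\ge\tau$ copies of that basis vector count towards the score. Otherwise, every user point $x\in S$ has
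$$|\langle x,v\rangle|\ge\frac{\sqrt{1-k\sigma^2}-k\sigma}{\sqrt{k+1}}>\sigma.$$
So $u_{\gamma,\sigma}(X,S)\ge\tau$, and $S$ is listed.

Now suppose $c(I,j)=0$, and let $\hat S$ be within $\alpha$ of $S$. Data points outside $S$ are at distance at least $1/\sqrt{k+1}>4\alpha$ from it. So every data point within $3\alpha$ of $\hat S$ lies in $S$, and is therefore orthogonal to $e_0$. Take a unit vector $v\in\hat S$ within $2\alpha$ of $e_0$. All these points have $|\langle x,v\rangle|\le2\alpha\le\sigma/2$. Hence $u_{3\alpha,\sigma/2}(X,\hat S)=0$, and $\hat S$ is not listed. ∎
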